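\documentclass{amsart}
\usepackage{amssymb,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}

\title[Bits for sweeping over charges on a line]{The optimal number of bits for
sweeping over charges on a line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many bits a single left-to-right pass must carry from one site
to the next in order to evaluate
$$
u_j=\sum_{i<j}\frac{\alpha_i}{(j-i)^\beta},\quad\text{for}\quad j=1,\ldots,n,
$$
to relative accuracy $\varepsilon=e^{-L}$. Here $\beta>0$ is fixed, and the
charges $\alpha_i$ are nonnegative $q$-bit integers with $1\le q\le 2L$. As
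$L\to\infty$ and $nq/L^2\to\infty$, the answer is
$$
(1+o(1))\,\frac{L^2}{2\pi^2}\,\log_2\frac{nq}{L^2}.
$$
The lower bound applies to arbitrary nonlinear algorithms, including randomized
ones whose answers are all accurate with probability at least $1/2$. The upper
bound is deterministic, and extends to the far field of signed integer charges
at arbitrary points. Work done within a step is not counted. For $\beta=1$, the
result gives the limit to which the state in the algorithm of Gimbutas,
Marshall and Rokhlin can be compressed.
\end{abstract}

\maketitle

\section{Introduction and motivation}

\subsection{Introduction}
In this paper, we study the memory needed to evaluate sums of the form
\begin{equation}\label{eq:u}
u_j=\sum_{i<j}\frac{\alpha_i}{(j-i)^\beta},\quad\text{for}\quad j=1,\ldots,n,
\end{equation}
when the charges $\alpha_1,\ldots,\alpha_n$ are read once and in order. Our
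starting point is the algorithm of Gimbutas, Marshall and Rokhlin \cite{GMR}
for the potential $\sum_{i\ne j}\alpha_i/(x_i-x_j)$ of charges on a line. It
makes one pass in each direction. For equispaced points, the forward pass
computes \eqref{eq:u} with $\beta=1$, up to a constant factor. The kernel $1/r$
is replaced by a sum of
$$
m=\mathcal O\big(\log(\delta^{-1})\log(\varepsilon^{-1})\big)
$$
exponentials, where $\delta$ is the relative distance below which interactions
are summed directly. Everything that the pass knows about the distant charges is
then held in $m$ real registers.

We ask how far this state can be compressed by any method at all. A real
register can encode the whole input, so the question has to be posed in bits. As
in the experiments of \cite[\S 5.1]{GMR}, we call an answer $\tilde u_j$
\emph{accurate} if
\begin{equation}\label{eq:acc}
|\tilde u_j-u_j|\le\varepsilon\,\bar u_j,\quad\text{where}\quad
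\bar u_j:=\sum_{i<j}\frac{|\alpha_i|}{(j-i)^\beta}.
\end{equation}
For nonnegative charges this is the usual relative error. Throughout, $\log$ is
the natural logarithm and
$$
L:=\log(\varepsilon^{-1}).
$$
We show that for $q$-bit charges with $q\le 2L$, in the limit where $L$ and
$nq/L^2$ are large, each doubling of $n$ beyond $L^2/q$ costs $L^2/(2\pi^2)$
bits on average, see Theorem \ref{thm1}. The constant does not depend on
$\beta$.

The proof has to overcome two difficulties. For the upper bound, the state is
rounded again and again, and we cannot afford guard digits whose number grows
with $n$, since $L$ may grow arbitrarily slowly. For the lower bound, we must
show that charges as coarse as $0$ and $1$ generate essentially as many
distinguishable potentials as real charges do.

\subsection{Relation to past work}\label{past}
Sums of the form \eqref{eq:u} were studied as a streaming problem by Cohen and
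Strauss \cite{CS}, under the name of polynomial decay. For charges in $\{0,1\}$
and fixed $\varepsilon$, they showed that $\Omega(\log n)$ bits are necessary
and that $\mathcal O(\log n\log\log n)$ bits suffice. Kopelowitz and Porat
\cite{KP} closed this gap with an algorithm using $\mathcal O(\log n)$ bits.
These are the closest results to ours. They do not determine the dependence on
$\varepsilon$. The histogram methods of this literature, including recent ones
\cite{NPWWZ}, group charges whose weights agree to within a factor
$1+\varepsilon$, which leads to about $\varepsilon^{-1}\log n$ groups.

In numerical analysis, memory is usually measured in real numbers. Sums of
exponentials for powers are studied in \cite{BM,BH}, and Darrow \cite{Darrow}
recently found the sharp leading term for their length on a half-line. Such
bounds do not constrain other kinds of algorithms. With
$\mathcal O(L\log n)$ registers, a routine worst-case rounding analysis of the
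recurrence in \cite{GMR} calls for about $L+\log n$ bits in each. Organizing the
past into geometrically growing blocks, as Lubich and Sch\"adle do \cite{LS},
suggests about $L+\log\log n$ bits instead. We remove the dependence of the word
length on $n$, prove a matching lower bound, and identify the constant. We know
of no earlier lower bound for \eqref{eq:u} of order $L^2\log n$.

Several of our tools are borrowed. That analytic functions have entropy of order
$L^2$, attained by storing successive coefficients to decreasing precision, is
classical \cite{KT}; see \cite{GLW} for the entropy of Laplace transforms. Our
change of variable is that of Kosloff and Tal-Ezer \cite{KTE}. Rounding toward
zero is a standard way to stabilize digital filters \cite{FM}. Recording old
counts coarsely against an exact running count is in the spirit of \cite{GT}.
In the lower bound we round real charges to integers by G\"unt\"urk's
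exponentially accurate sigma-delta scheme \cite{Gunturk}, and we use a
perturbation argument of Duffin and Eachus \cite{DE}.

\subsection{Motivation}
The state of a pass is the only channel through which the charges on one side of
a point influence the answers on the other side. Its size is therefore the
length of the message that is sent when the line is divided between two
processors. When $j$ is time, \eqref{eq:u} is a discrete history integral with
a power law kernel, and the state is what must be kept in order to continue the
computation. It is instructive to compare with a sliding window of length $n$,
which needs $\Theta(\varepsilon^{-1}\log^2n)$ bits when $\varepsilon$ is not too
small \cite{DGIM}. A power law never forgets a charge, and yet its cost in
$\varepsilon^{-1}$ is exponentially smaller.

\section{Main result}

\subsection{Model of computation}
A \emph{sweep with $S$ bits} consists of a set of at most $2^S$ states, an
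initial state $\sigma_1$, and arbitrary maps $\Phi_j$ and $\Psi_j$, which are
used as follows:
$$
\tilde u_j=\Psi_j(\sigma_j),\qquad \sigma_{j+1}=\Phi_j(\sigma_j,\alpha_j),
\quad\text{for}\quad j=1,\ldots,n.
$$
Thus we count only the memory carried between steps. The maps may depend on all
the parameters of the problem. A \emph{randomized sweep with $S$ bits} is a
probability distribution on sweeps with $S$ bits, so random bits are free. Let
$S(n,\varepsilon,q)$ be the least $S$ for which some sweep satisfies
\eqref{eq:acc} for all $j$ and all charges in $\{0,\ldots,2^q-1\}$.

\subsection{Main result}
The following theorem gives $S(n,\varepsilon,q)$ to leading order.

\begin{theorem}\label{thm1}
Fix $\beta>0$. Suppose that $1\le q\le2L$, that $L\to\infty$, and that
$nq/L^2\to\infty$. Then
\begin{equation}\label{eq:main}
S(n,\varepsilon,q)=(1+o(1))\,\frac{L^2}{2\pi^2}\,\log_2\frac{nq}{L^2}.
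\end{equation}
Moreover, under the same assumptions:
\begin{enumerate}[\quad(i)]
\item The upper bound holds for signed integer charges with $|\alpha_i|<2^q$.
\item The lower bound holds for randomized sweeps such that, on each input, all
answers are accurate with probability at least $1/2$.
\item Fix $0<\gamma\le1$. The lower bound, multiplied by $\gamma^2$, holds for
randomized sweeps such that, on each input, each single answer is accurate with
probability at least $\gamma$.
\end{enumerate}
\end{theorem}

No relation between the rates of the two limits is assumed. The proof is given
in \S\ref{proof}.

The upper bound comes from a result for arbitrary points. Let $M$ and $A$ be
positive integers, and suppose that integer charges $\alpha_i$ with
$\sum|\alpha_i|\le A$ are placed at points $x_i\in[0,M)$. A \emph{far field
summary} is a deterministic sweep which at stage $T=1,\ldots,M$ reads all of the
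points and charges in $[T-1,T)$. From $T$ and the resulting state, it must
produce a function $\tilde U_T$ such that
\begin{equation}\label{eq:far}
\bigg|\tilde U_T(y)-\sum_{x_i<T}\frac{\alpha_i}{(y-x_i)^\beta}\bigg|
\le\varepsilon\sum_{x_i<T}\frac{|\alpha_i|}{(y-x_i)^\beta}
\quad\text{for all real}\quad y\ge T+1.
\end{equation}
After rescaling, this is the task of the registers in \cite{GMR}, with
$M\approx\delta^{-1}$.

\begin{theorem}\label{thm2}
Fix $\beta>0$, and suppose that $L\to\infty$ and $M\to\infty$. There is a far
field summary with
$$
(1+o(1))\,\frac{L^2}{2\pi^2}\log_2M+2\log_2A
$$
bits. If $A\ge2L^2M$, then every far field summary needs at least
$(1-o(1))\frac{L^2}{2\pi^2}\log_2M$ bits.
\end{theorem}

For charges in $\{0,1\}$ we also obtain the order of growth at every
sufficiently high accuracy.

\begin{corollary}\label{cor1}
For each $\beta>0$ there are $\varepsilon_0>0$ and $n_0$ such that
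$$
S(n,\varepsilon,1)=\Theta\big(L^2\log(1+n/L^2)\big)
\quad\text{for all}\quad \varepsilon\le\varepsilon_0,\quad n\ge n_0,
$$
with constants depending only on $\beta$. In this range, $o(n)$ bits suffice as
$n\to\infty$ if and only if $L=o(\sqrt n)$.
\end{corollary}

\begin{remark}
In the proof of the lower bound, all charges lie in the left half of the line,
and only answers to the right of them are used. The bound therefore applies to
the two-sided potential of \cite{GMR} at equispaced points, with any number of
passes, provided that each answer is produced at its own site. It then bounds
the total number of bits carried to the right across the cut used in the proof.
\end{remark}

\section{Algorithm}\label{algo}

\subsection{High level summary}
We describe the far field summary of Theorem \ref{thm2}. Define the cumulative
charge $V(s):=\sum_{x_i<s}\alpha_i$. Integration by parts gives
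\begin{equation}\label{eq:parts}
\sum_{x_i<T}\frac{\alpha_i}{(y-x_i)^\beta}
=\frac{V(T)}{(y-T)^\beta}-\beta\int_0^T\frac{V(s)}{(y-s)^{\beta+1}}\,ds.
\end{equation}
The algorithm stores the integer $V(T)$ exactly, together with a substitute
$\tilde V$ for the function $V$ on $[0,T)$, and it answers
\begin{equation}\label{eq:answer}
\tilde U_T(y):=\frac{V(T)}{(y-T)^\beta}
-\beta\int_0^T\frac{\tilde V(s)}{(y-s)^{\beta+1}}\,ds.
\end{equation}
The interval $[0,T)$ is divided into pieces, which merge as they recede. On each
piece, $\tilde V$ is a short orthogonal expansion with rounded coefficients.

\subsection{Informal description}
The constant in Theorem \ref{thm1} has a simple heuristic explanation. As a
function of the logarithm of the distance from a source to the current point,
the kernel is analytic in a strip of half-width $\pi$. A component of the
charge with frequency $\xi$ in this variable is damped by about
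$e^{-\pi|\xi|}$, and so it has about $e^{L-\pi|\xi|}$ distinguishable values.
The logarithm of the number of states, per unit of logarithmic distance, should
then be
$$
\frac1{2\pi}\int_{-L/\pi}^{L/\pi}(L-\pi|\xi|)\,d\xi=\frac{L^2}{2\pi^2}.
$$

Two features of the algorithm allow it to stay at this size through repeated
rounding. First, we round $V$ and not the charges. A change of $V$ on a piece
moves charge but does not create any, so its effect decays one power faster than
the potential does. The errors committed at different scales then form a
geometric series. Second, we round toward zero in an orthonormal basis. This
keeps $\tilde V$ from growing, even though its last coefficients have almost no
correct digits.

\subsection{Detailed description}\label{detail}
Fix an integer $R\ge2$ and an angle $0<\theta<\pi$. At the end of the proof we
let $R\to\infty$ and $\theta\to\pi$. Assume that $L$ is large, and let $\omega$
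be the largest number of the form $2^{-k}$ with $\omega\le\varepsilon/L^2$.

\subsubsection*{Pieces}
An integer $c\in[0,T]$ is a \emph{cut} at stage $T$ if, for some $k\ge0$, it is
divisible by $R^k$ and $T-c<2R^k$. For $T\ge1$ the points $0$, $T-1$ and $T$ are
cuts. A \emph{piece} is an interval $I=[c,c')$ between consecutive cuts. Every
cut other than $T$ was a cut at stage $T-1$, so every piece other than $[T-1,T)$
is a union of pieces of stage $T-1$. The \emph{distance} of $I$ is the number
$D\in\{1,2,4,\ldots\}$ such that
$$
D\le T+1-c'<2D.
$$

\subsubsection*{Bases}
Given a piece $I=[c,c')$ with distance $D$, set
\begin{equation}\label{eq:z}
\ell:=\log\frac{c'+D-c}{D},\quad
\tau:=\frac{\pi\theta}{\ell+2\theta},\quad
z(s):=\cosh(\tau)\sin\Big(\frac\tau\theta\log\frac{c'+D-s}{De^{\ell/2}}\Big).
\end{equation}
For $s\in[c,c']$, the argument of the sine is at most
$\tau\ell/(2\theta)=\pi/2-\tau$ in absolute value. Hence $z$ is injective on
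$[c,c']$, and $|z|\le\cosh\tau\cos\tau\le1$ there. Let
$\phi_0=1,\phi_1,\phi_2,\ldots$ be the result of orthonormalizing
$1,z,z^2,\ldots$ with respect to
$$
\langle f,g\rangle_I:=\frac1{|I|}\int_If(s)g(s)\,ds.
$$
These functions form an orthonormal basis of $L^2(I)$. We write $\|\cdot\|_I$
for the corresponding norm.

Each piece also carries a \emph{scale} $E\in\{1,2,4,\ldots\}$, which plays the
part of a floating point exponent. At stage $0$ there are no pieces and
$V(0)=0$.

\begin{algorithm}\label{alg}
\textit{Input:} the state at stage $T-1$, and the points and charges in
$[T-1,T)$. \textit{Output:} the state at stage $T$.
\begin{enumerate}[\quad1:]
\item Compute $V(T)$, and extend $\tilde V$ by setting $\tilde V=V$ on
$[T-1,T)$.
\item For each piece $I=[c,c')$ of stage $T$, let its scale be the least
$E\in\{1,2,4,\ldots\}$ such that
\begin{itemize}
\item $E\ge\|\tilde V-V(T)\|_{I'}$ for every piece $I'\subseteq[c,T)$ of stage
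$T$, and
\item $E$ is at least the scale of every piece of stage $T-1$ in $[c,T)$.
\end{itemize}
\item For each piece whose triple $(I,D,E)$ was not present at stage $T-1$, do
the following \emph{rounding}.
\begin{itemize}
\item Compute $f_j:=\langle\tilde V-V(T),\phi_j\rangle_I$.
\item Let $g_0$ be a multiple of $\omega E$ nearest to $V(T)+(1-2\omega)f_0$.
\item For $j\ge1$, let $g_j$ be $(1-2\omega)f_j$ rounded toward zero to a
multiple of $\omega Ee^{j\tau}$.
\item Replace $\tilde V$ on $I$ by $\sum_{j\ge0}g_j\phi_j$.
\end{itemize}
\item Store $V(T)$, the scales, and the coefficients $g_j$ of every piece.
\end{enumerate}
\end{algorithm}

Since $|f_j|\le E$, we have $g_j=0$ once $\omega e^{j\tau}>1$. Thus only
finitely many coefficients are computed.

\section{Proof of main result}\label{proof}

\subsection{Organization}
In \S\ref{prelim} we recall three classical facts. In \S\ref{tech} we prove five
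lemmas: the first three serve the upper bound, and the last two the lower bound.
The upper bounds of Theorems \ref{thm1} and \ref{thm2} are proved in
\S\ref{upper}, the lower bounds in \S\ref{lower}, and Corollary \ref{cor1} in
\S\ref{proofcor}. The letter $C$ denotes positive constants that may depend on
$\beta$ and on the fixed parameters $R,\theta,\gamma,\eta$, but on nothing else.

\subsection{Preliminaries}\label{prelim}
Let $\mathcal E_\tau$ be the open ellipse with foci $\pm1$ and semi-axes
$\cosh\tau$ and $\sinh\tau$. Bernstein's theorem \cite[Theorem 8.2]{ATAP} states
that if $f$ is analytic in $\mathcal E_\tau$ and $|f|\le B$ there, then for each
$j\ge1$ there is a polynomial $p$ of degree less than $j$ with
\begin{equation}\label{eq:bern}
\max_{[-1,1]}|f-p|\le\frac{2Be^{-j\tau}}{1-e^{-\tau}}.
\end{equation}
Markov's inequality states that a polynomial $p$ of degree at most $r$ satisfies
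\begin{equation}\label{eq:markov}
\max_{[0,W]}|p'|\le\frac{2r^2}W\max_{[0,W]}|p|.
\end{equation}
Finally, set $K(w):=(2\cosh(w/2))^{-\beta}$, so that
\begin{equation}\label{eq:K}
(x+s)^{-\beta}=(xs)^{-\beta/2}K(\log x-\log s),\quad\text{for}\quad x,s>0.
\end{equation}
Euler's beta integral and Stirling's formula give, for all real $\xi$,
\begin{equation}\label{eq:Khat}
\hat K(\xi):=\int_{\mathbb R}K(w)e^{-\ii\xi w}dw
=\frac{|\Gamma(\beta/2+\ii\xi)|^2}{\Gamma(\beta)}
\ge\frac{e^{-\pi|\xi|}}{C(1+|\xi|)}.
\end{equation}

\subsection{Technical lemmas}\label{tech}
We begin with the geometry of the pieces.

\begin{lemma}\label{lem:pieces}
The following statements hold.
\begin{enumerate}[\quad(a)]
\item At each stage there are at most $P:=2+2\log_RM$ pieces, and the sum of
their values of $\ell$ is at most $\log(M+1)+P\log2$.
\item A piece $[c,c')$ with distance $D$ at stage $T$ satisfies $T+1-c<4RD$. In
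particular, $\ell\le\log(4R)$ and $1/C\le\tau\le\pi/2$.
\item Given $x$ and $D$, at most $(8R+1)^2$ intervals $[c,c')$ with
$c\le x<c+4RD$ ever occur as a piece with distance $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $k$ with $R^k\le M$ accounts for at most two positive cuts, and larger $k$
account for none. Since $D>(T+1-c')/2$, we have
$$
\ell=\log\Big(1+\frac{c'-c}D\Big)\le\log2+\log\frac{T+1-c}{T+1-c'},
$$
and the last terms telescope. This proves (a).

For (b), let $k\ge0$ be least such that $R^k\ge T+1-c'$. Then $R^k<2RD$. There
is a multiple $c''$ of $R^k$ with $R^k\le T-c''<2R^k$. It is less than $c'$, and
it is either negative or a cut. Thus $c''\le c$, and $T+1-c\le2R^k<4RD$. The
bound on $\ell$ follows because $c'+D\le T+1$.

For (c), each endpoint of a piece with distance $D$ is divisible by a power
$R^k$ with $2R^k\ge D$. Both endpoints are therefore multiples of the least such
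power, which is at least $D/2$. By (b), this leaves at most $8R+1$ choices for
$c$, and then at most $8R+1$ choices for $c'$.
\end{proof}

\begin{lemma}\label{lem:decay}
Let $I=[c,c')$ be a piece with distance $D$. If $y\ge c'+D$, then
$$
\big|\langle(y-\cdot)^{-\beta-1},\phi_j\rangle_I\big|
\le C(y-c)^{-\beta-1}e^{-j\tau},\quad\text{for}\quad j\ge0.
$$
\end{lemma}

\begin{proof}
Put $X:=y-c'-D\ge0$. Inverting \eqref{eq:z} gives $y-s=X+\zeta(z(s))$, where
$$
\zeta(z):=De^{\ell/2}\exp\Big(\frac\theta\tau\arcsin\frac z{\cosh\tau}\Big).
$$
If $z\in\mathcal E_\tau$, then $z/\cosh\tau$ lies in the open unit disc. There
the arcsine is analytic, with real part in $(-\pi/2,\pi/2)$. The point
$z/\cosh\tau$ also lies in $\mathcal E_\tau$. Since the sine maps the lines
$\operatorname{Im}w=\pm v$ to the boundary of $\mathcal E_v$, the imaginary part
of its arcsine lies in $(-\tau,\tau)$. Hence, on $\mathcal E_\tau$,
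$$
|\arg\zeta|<\theta\quad\text{and}\quad
|\zeta|\ge De^{\ell/2-\pi\theta/(2\tau)}=De^{-\theta}.
$$
It follows that $X+\zeta$ avoids $(-\infty,0]$, and that
$$
|X+\zeta|\ge\cos(\theta/2)(X+|\zeta|)\ge(y-c)/C,
$$
where we used $y-c=X+De^\ell\le X+4RD$. Thus $(X+\zeta)^{-\beta-1}$ is analytic
in $\mathcal E_\tau$ and bounded there by $C(y-c)^{-\beta-1}$. This settles the
case $j=0$. For $j\ge1$, apply \eqref{eq:bern}, and note that $\phi_j$ is
orthogonal to all polynomials in $z$ of degree less than $j$.
\end{proof}

The next lemma shows that repeated rounding is stable. Write
$$
m_T(c):=\sum_{c\le x_i<T}|\alpha_i|.
$$

\begin{lemma}\label{lem:stable}
Let $I=[c,c')$ be a piece of stage $T$ with scale $E$. Then
$E\le\max(1,2m_T(c))$, and both before and after Step 3 we have
$$
\|\tilde V-V(T)\|_I\le\min(E,m_T(c)).
$$
If $m_T(c)=0$, then Step 3 does not change $\tilde V$ on $I$.
\end{lemma}

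\begin{proof}
We use induction on $T$, and write $m:=m_T(c)$. On $[T-1,T)$ we have
$|V-V(T)|\le m$. On each piece $I'\subseteq[c,T)$ of stage $T-1$, the inductive
hypothesis gives, before Step 3,
$$
\|\tilde V-V(T)\|_{I'}\le m_{T-1}(c)+|V(T)-V(T-1)|\le m.
$$
The norm on a union of intervals is at most the largest of the norms on its
parts, so the same bound holds on every piece of stage $T$ in $[c,T)$. The old
scales in Step 2 are at most $\max(1,2m)$ by induction. Therefore
$E\le\max(1,2m)$. With $f:=\tilde V-V(T)$ taken before Step 3, we also have
$\|f\|_I\le\min(E,m)$.

If $m=0$, then $f=0$ and $E=1$. The integer $V(T)$ is a multiple of $\omega$, so
rounding changes nothing. Otherwise $m\ge1$ and $E\le2m$. Rounding toward zero
does not increase the modulus of a coefficient, and hence
$$
\Big\|\sum_jg_j\phi_j-V(T)\Big\|_I\le(1-2\omega)\|f\|_I+\omega E\le\min(E,m).
\qedhere
$$
\end{proof}

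We turn to the tools for the lower bound. The first is a feedback filter of the
kind introduced in \cite{Gunturk}.

\begin{lemma}\label{lem:filter}
Let $r$ and $q$ be positive integers with $q\le3r$, and set $Q:=2^q-1$ and
$W:=\lfloor72r^2/q\rfloor$. There are real numbers $h_1,\ldots,h_W$ such that
$\sum|h_k|\le Q/2+1$ and
\begin{equation}\label{eq:filter}
p(0)=\sum_{k=1}^Wh_kp(k)
\end{equation}
for all polynomials $p$ of degree less than $r$.
\end{lemma}

\begin{proof}
By taking falling factorials for $p$, we see that \eqref{eq:filter} is
equivalent to the divisibility of $1-\sum h_kz^k$ by $(1-z)^r$. Put
$\kappa:=\lceil q/3\rceil\le r$, $r_0:=\lceil r/\kappa\rceil\le2r/\kappa$, and
$W_0:=6r_0^2$. Every point of $[0,W_0]$ is within distance $1$ of
$\{1,\ldots,W_0\}$. So if $\deg p<r_0$, then \eqref{eq:markov} gives
$$
\max_{[0,W_0]}|p|\le\max_{k=1,\ldots,W_0}|p(k)|+\frac13\max_{[0,W_0]}|p|,
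$$
and thus $|p(0)|\le\frac32\max_k|p(k)|$. By the Hahn--Banach theorem, there are
numbers $h'_1,\ldots,h'_{W_0}$ with $\sum|h'_k|\le3/2$ such that
$p(0)=\sum h'_kp(k)$ for all such $p$. Define $h_k$ by
$$
1-\sum_kh_kz^k=\Big(1-\sum_kh'_kz^k\Big)^\kappa.
$$
This polynomial is divisible by $(1-z)^r$, and its degree is at most
$\kappa W_0\le24r^2/\kappa\le72r^2/q$. Finally,
$$
1+\sum_k|h_k|\le(5/2)^\kappa\le2^{q-1}+3/2=Q/2+2.
$$
The second inequality is clear for $\kappa=1$, and for $\kappa\ge2$ it follows
from $2^{q-1}\ge8^{\kappa-1}$.
\end{proof}

The constant in the lower bound comes from the following determinant estimate.

\begin{lemma}\label{lem:det}
Let $0<\Delta\le1$, $0<\eta\le1/10$, and $w_0\in\mathbb R$, and set
$\lambda:=2-e^{\pi\eta}$. For $l=1,\ldots,d$, let $\nu_l$ be a probability
measure on $[w_0+l\Delta,\,w_0+(l+\eta)\Delta]$. Then the matrix
$G_{il}:=\iint K(w-w')\,d\nu_i(w)\,d\nu_l(w')$ satisfies
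$$
\det G\ge C^{-d}\exp\Big(-\frac{\pi^2d}{2\lambda^2\Delta}\Big).
$$
\end{lemma}

\begin{proof}
We may assume that $w_0=0$. We work in $L^2([-\pi,\pi],d\xi/2\pi)$, and set
$e_l(\xi):=\int e^{\ii\xi w/\Delta}d\nu_l(w)$. Then $|e_l|\le1$, and
$$
e_l(\xi)=e^{\ii l\xi}\Big(1+\sum_{p\ge1}\frac{(\ii\xi)^p}{p!}\,m_{l,p}\Big),
\quad\text{where}\quad|m_{l,p}|\le\eta^p.
$$
The functions $e^{\ii l\xi}$ are orthonormal. For $v\in\mathbb C^d$, the triangle
inequality in $p$ therefore gives
\begin{equation}\label{eq:riesz}
\Big\|\sum_lv_le_l\Big\|\ge\Big(1-\sum_{p\ge1}\frac{(\pi\eta)^p}{p!}\Big)|v|
=\lambda|v|.
\end{equation}
Next, express $K$ by Fourier inversion, and discard the frequencies outside
$[-\pi/\Delta,\pi/\Delta]$. By \eqref{eq:Khat},
\begin{equation}\label{eq:form}
v^*Gv\ge\frac1C\int_{-\pi}^\pi e^{-\pi|\xi|/\Delta}
\Big|\sum_lv_le_l(\xi)\Big|^2\frac{d\xi}{2\pi}.
\end{equation}
Choose an orthonormal basis $\psi_1,\ldots,\psi_d$ of the span of the $e_l$ that
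diagonalizes the weighted form on the right. By \eqref{eq:riesz}, the Gram
matrix of the $e_l$ has determinant at least $\lambda^{2d}$. Thus
\eqref{eq:form} and Jensen's inequality give
\begin{align*}
\det G&\ge C^{-d}\prod_{l=1}^d\int_{-\pi}^\pi
e^{-\pi|\xi|/\Delta}|\psi_l|^2\frac{d\xi}{2\pi}\\
&\ge C^{-d}\exp\Big(-\frac\pi\Delta\int_{-\pi}^\pi|\xi|
\sum_l|\psi_l|^2\frac{d\xi}{2\pi}\Big).
\end{align*}
The sum $\sum_l|\psi_l(\xi)|^2$ is the maximum of $|\psi(\xi)|^2$ over unit
vectors $\psi$ in the span. By \eqref{eq:riesz} and $|e_l|\le1$, it is at most
$d/\lambda^2$. Since the mean of $|\xi|$ is $\pi/2$, the lemma follows.
\end{proof}

\subsection{Completing the proof of the upper bounds}\label{upper}
We first show that Algorithm \ref{alg} satisfies \eqref{eq:far}, and then count
its states. Put $L':=\log(\omega^{-1})=L+\mathcal O(\log L)$.

\subsubsection*{Accuracy}
Fix $T$ and $y\ge T+1$. On $[0,T)$, the difference $\tilde V-V$ is the sum of
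the changes made by all roundings up to stage $T$. Let $\psi$ be the change made
at a stage $T_0\le T$ for a triple $(I,D,E)$, where $I=[c,c')$. Then
$$
|\langle\psi,\phi_j\rangle_I|\le\big(2\omega+\min(\omega e^{j\tau},1)\big)E,
\quad\text{for}\quad j\ge0.
$$
We have $y\ge T_0+1\ge c'+D$ and $|I|<4RD$. Parseval's identity and Lemma
\ref{lem:decay} therefore give
\begin{equation}\label{eq:one}
\bigg|\int_I\frac{\psi(s)}{(y-s)^{\beta+1}}\,ds\bigg|
\le C\omega L'\,\frac{ED}{(y-c)^{\beta+1}}.
\end{equation}

Now fix the pair $(I,D)$. It is present during a set of consecutive stages, its
scale never decreases, and it is rounded again only when its scale increases.
Its roundings thus have distinct powers of two as their scales. By Lemma
\ref{lem:stable}, a rounding with $\psi\ne0$ has $E\le2m_{T_0}(c)$, and by Lemma
\ref{lem:pieces}(b), $T_0<c+4RD$. The scales of these roundings consequently add
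up to at most
$$
4\sum\big\{|\alpha_i|:\ x_i<T,\ c\le x_i<c+4RD\big\}.
$$
For each $i$ in this sum we have $y-c\ge\max(y-x_i,D)$. We add \eqref{eq:one}
over all roundings, exchange the order of summation, and use Lemma
\ref{lem:pieces}(c). By \eqref{eq:parts} and \eqref{eq:answer}, the left side of
\eqref{eq:far} is at most
$$
C\omega L'\sum_{x_i<T}|\alpha_i|\sum_{D=1,2,4,\ldots}
\frac D{\max(y-x_i,D)^{\beta+1}}
\le C\omega L'\sum_{x_i<T}\frac{|\alpha_i|}{(y-x_i)^\beta}.
$$
Since $\omega\le\varepsilon/L^2$, this proves \eqref{eq:far} for all $L$ above a
threshold that depends only on $\beta$, $R$ and $\theta$.

\subsubsection*{Number of states}
The pieces and their distances are determined by $T$. The integer $V(T)$ has at
most $2A+1$ values. The scales are powers of two in $[1,2A]$, and by Step 2 they
are nonincreasing from left to right. The whole sequence of scales therefore has
at most $2^P\cdot2A$ values.

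Suppose that these data are given. On each piece, $\tilde V$ was last rounded
with the current triple $(I,D,E)$, so $g_j$ is a multiple of
$\omega Ee^{j\tau}$ for every $j\ge0$. By Lemma \ref{lem:stable},
$|g_0-V(T)|\le E$, and $|g_j|\le E$ for $j\ge1$. Thus $g_j$ has at most
$3e^{L'-j\tau}$ possible values if $j\le L'/\tau$, and is zero otherwise. The
logarithm of the number of possibilities on one piece is at most
$$
\sum_{0\le j\le L'/\tau}(L'-j\tau+\log3)\le\frac{L'^2}{2\tau}+CL'
=\frac{L'^2(\ell+2\theta)}{2\pi\theta}+CL'.
$$
We sum over the pieces, using Lemma \ref{lem:pieces}(a) and
$2\theta+\log2<7$. As $L,M\to\infty$, the number of bits is at most
$$
(1+o(1))\Big(1+\frac{14}{\log R}\Big)\frac{L^2}{2\pi\theta}\log_2M+2\log_2A.
$$
Since $R$ can be arbitrarily large and $\theta$ arbitrarily close to $\pi$, the
upper bound of Theorem \ref{thm2} follows.

\subsubsection*{Equispaced points}
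Set $b:=\lceil L^2/q\rceil$, $M:=\lceil n/b\rceil$, and $A:=n(2^q-1)$, and place
$\alpha_i$ at $x_i:=(i-1)/b$. At site $j$ we keep a far field summary at stage
$T:=\max(\lfloor x_j\rfloor-1,0)$. We also keep the exact values of the charges
in $[T,x_j)$. There are fewer than $2b$ of these, and they occupy
\begin{equation}\label{eq:buffer}
2b(q+1)=\mathcal O(L^2)
\end{equation}
bits. To answer, we add their exact contribution to
$b^{-\beta}\tilde U_T(x_j)$, where $\tilde U_0:=0$. This defines a sweep that
satisfies \eqref{eq:acc}, also for signed charges. Under the assumptions of
Theorem \ref{thm1}, we have $\log M=\log(nq/L^2)+\mathcal O(1)$ and
$\log A\le\log M+\mathcal O(L)$. This proves the upper bound in \eqref{eq:main},
together with statement (i). \qed

\subsection{Completing the proof of the lower bounds}\label{lower}
We treat statements (ii) and (iii) of Theorem \ref{thm1} together, putting
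$\gamma=1$ for (ii). Deterministic sweeps are a special case. The plan is to
construct a cube of real charge distributions whose potentials fill a large
volume, to round these distributions to integers, and to cover the volume using
the states of the sweep.

\subsubsection*{Step 1: the sites}
Fix $0<\eta\le1/10$. Let $r:=\lceil L\rceil$, and take $Q$, $W$ and $h_k$ from
Lemma \ref{lem:filter}. Note that $L\le W\le CL^2/q$. Define
$$
a:=\begin{cases}\lfloor1/\beta\rfloor+1&\text{if }L\le\log^2n,\\
1&\text{if }L>\log^2n,\end{cases}
$$
and set
$$
N:=\lfloor n/2\rfloor-1,\qquad j_0:=\lceil10aW/\eta\rceil,\qquad
J:=\lfloor N^{1/a}\rfloor,\qquad\Lambda:=\log\frac{nq}{L^2}.
$$
Our assumptions imply that $n\to\infty$, and that
\begin{equation}\label{eq:range}
\log(N/j_0^a)=(1+o(1))\Lambda.
\end{equation}
Indeed, in the first case both $\log(N/j_0^a)$ and $\Lambda$ are
$\log n+\mathcal O(\log\log n)$, and in the second they differ by
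$\mathcal O(1)$. In particular, we may assume that $j_0\le J$.

We put nonzero charges only at the sites $N+1-j^a$, where $j_0\le j\le J$. A
unit charge at such a site contributes
$$
f_x(j):=(x+j^a)^{-\beta}
$$
to $u_{N+1+x}$, for $x=1,\ldots,N$. All charges after site $N$ vanish. For a
deterministic sweep, the answers $\tilde u_{N+1+x}$ are therefore functions of
the state $\sigma_{N+1}$. For charges in $[0,Q]$, the potential at $N+1+x$ is at
most
\begin{equation}\label{eq:F}
F(x):=Q\sum_{j=1}^Jf_x(j)\le HQx^{1/a-\beta},
\quad\text{where}\quad\log H=o(L).
\end{equation}
Here we take $H=\int_0^\infty(1+z^a)^{-\beta}dz$ in the first case, where
$a\beta>1$, and $H=n$ in the second.

\subsubsection*{Step 2: rounding the charges}
We claim that there is a family $\mathcal Z$ of at most $e^{CL^2}$ functions
with the following property. For all real
$\mu_{j_0},\ldots,\mu_J\in[Q/4,3Q/4]$, there are integers
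$\hat\mu_j\in\{0,\ldots,Q\}$ and a function $Z\in\mathcal Z$ such that
\begin{equation}\label{eq:round}
\bigg|\sum_{j=j_0}^J(\mu_j-\hat\mu_j)f_x(j)-Z(x)\bigg|\le C\varepsilon F(x),
\quad\text{for}\quad x=1,\ldots,N.
\end{equation}

Set $v_j:=0$ for $j\notin[j_0,J]$. For $j=j_0,\ldots,J$ in turn, let $\hat\mu_j$
be the element of $\{0,\ldots,Q\}$ nearest to $\mu_j+\sum_kh_kv_{j-k}$, taking
the smaller one in a tie, and put
$$
v_j:=\mu_j+\sum_kh_kv_{j-k}-\hat\mu_j.
$$
By induction $|v_j|\le1/2$. Indeed, $|\sum_kh_kv_{j-k}|\le Q/4+1/2$, so the
number being rounded lies in $[-1/2,Q+1/2]$. Rearranging the sum gives
\begin{equation}\label{eq:sbp}
\sum_{j=j_0}^J(\mu_j-\hat\mu_j)f_x(j)
=\sum_{j=j_0}^Jv_j\Big(f_x(j)-\sum_{k=1}^Wh_kf_x(j+k)\Big)
+\sum_{i=1}^Wz_if_x(J+i),
\end{equation}
where $z_i:=\sum_kh_kv_{J+i-k}$ satisfies $|z_i|\le Q$.

On the complex disc $|z-j|\le j/(3a)$ we have $|z^a-j^a|\le j^a/2$. Thus $f_x$
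is analytic there, and bounded by $2^\beta f_x(j)$. For $j\ge j_0$ the radius of
this disc exceeds $eW$. Cauchy's estimate gives, for $0\le k\le W$,
\begin{equation}\label{eq:taylor}
f_x(j+k)=\sum_{p\ge0}c_p(x,j)(k/W)^p,\quad\text{where}\quad
|c_p(x,j)|\le2^\beta e^{-p}f_x(j).
\end{equation}
By \eqref{eq:filter}, the terms with $p<r$ cancel in the first sum on the right
of \eqref{eq:sbp}. Since $e^{-r}\le\varepsilon$, that sum is at most
$C\varepsilon F(x)$ in absolute value.

The second sum on the right of \eqref{eq:sbp} need not be small, but it has a
short description. By \eqref{eq:taylor} it equals $\sum_pc_p(x,J)\zeta_p$, where
the numbers
$$
\zeta_p:=\sum_{i=1}^Wz_i(i/W)^p\in[-QW,QW]
$$
do not depend on $x$. Define $Z$ by dropping the terms with $p\ge r$ and
rounding the other $\zeta_p$ toward zero to multiples of $\varepsilon QW$. There
are at most $(3/\varepsilon)^r\le e^{CL^2}$ possible results. The error is at
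most $C\varepsilon QWf_x(J)$, which is at most $C\varepsilon F(x)$ because
$W\le J$ and $f_x$ is decreasing. This proves \eqref{eq:round}.

\subsubsection*{Step 3: a cube of real charges}
Set
$$
\Delta:=\frac{\pi^2}{\gamma L},\qquad
d:=\Big\lfloor\frac{\log(N/j_0^a)}\Delta\Big\rfloor,\qquad
s_l:=j_0^ae^{(l-1)\Delta}.
$$
For $l=1,\ldots,d$, let $\mathcal J_l$ be the set of positive integers $j$ with
$s_l\le j^a\le s_le^{\eta\Delta}$. We may assume that $\Delta\le1$, so that
$j^a\le2s_l$ on $\mathcal J_l$. These sets are disjoint and lie in $[j_0,J]$.
The set $\mathcal J_l$ consists of the integers in an interval of length at
least $s_l^{1/a}\eta\Delta/a\ge10W\Delta\ge2$, and hence
\begin{equation}\label{eq:size}
|\mathcal J_l|\ge s_l^{1/a}/(CL).
\end{equation}
Let $\nu_l$ be the uniform distribution on $\{\log j^a:j\in\mathcal J_l\}$, and
let $G$ be the matrix of Lemma \ref{lem:det}. A determinant is linear in each
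row. Thus $\det G$ is the mean of
\begin{equation}\label{eq:rows}
\det\Big(\int K(\log y_i-w)\,d\nu_l(w)\Big)_{i,l=1}^d
\end{equation}
over all choices of $y_i\in\{j^a:j\in\mathcal J_i\}$. Fix a choice for which
\eqref{eq:rows} is at least $\det G$. The $y_i$ are integers in $[1,N]$.

For $t\in[-1/4,1/4]^d$, define
$$
\mu_j(t):=\frac Q2+Qt_l\Big(\frac{j^a}{2s_l}\Big)^{\beta/2}
\quad\text{if}\quad j\in\mathcal J_l,
$$
and $\mu_j(t):=Q/2$ for all other $j\in[j_0,J]$. These numbers lie in
$[Q/4,3Q/4]$. The affine map
$$
\mathcal A(t):=\bigg(\frac1{F(y_i)}\sum_{j=j_0}^J\mu_j(t)f_{y_i}(j)
\bigg)_{i=1}^d
$$
sends the cube into $[0,1]^d$. By \eqref{eq:K}, its Jacobian determinant is the
product of \eqref{eq:rows} and
$$
\prod_{l=1}^d\frac{Q\,|\mathcal J_l|}{(2s_ly_l)^{\beta/2}F(y_l)}\ge(CHL)^{-d},
$$
where we used \eqref{eq:F}, \eqref{eq:size}, and $s_l\le y_l\le2s_l$. Lemma
\ref{lem:det} now gives
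\begin{equation}\label{eq:jac}
\det\mathcal A'\ge(CHL)^{-d}\exp\Big(-\frac{\gamma Ld}{2\lambda^2}\Big).
\end{equation}

\subsubsection*{Step 4: comparing volumes}
Choose $t$ uniformly from the cube, and run the randomized sweep on the integer
charges $\hat\mu_j(t)$ from Step 2. Let $X\in[0,1]$ be the fraction of the
answers $\tilde u_{N+1+y_i}$, $i=1,\ldots,d$, that are accurate. Then
$X\ge\gamma-1/L$ with probability at least $1/L$. This is immediate in case
(ii), and in case (iii) it holds because $X$ has mean at least $\gamma$. Hence
there are a deterministic sweep with $S$ bits and a subset $\Omega$ of the cube,
of volume at least $2^{-d}/L$, on which $X\ge\gamma-1/L$.

Classify the points $t\in\Omega$ by the state $\sigma_{N+1}$, the function
$Z\in\mathcal Z$, and the set of indices $i$ for which the answer is accurate.
There are at most $2^Se^{CL^2}2^d$ classes. If the $i$th answer is accurate,
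then \eqref{eq:round} gives
$$
\bigg|\mathcal A(t)_i-\frac{\tilde u_{N+1+y_i}+Z(y_i)}{F(y_i)}\bigg|
\le C\varepsilon,
$$
and the fraction is constant on each class. The remaining coordinates of
$\mathcal A(t)$ lie in $[0,1]$. So the image of a class is contained in a box of
volume at most $C^d\varepsilon^{(\gamma-1/L)d}=(eC)^de^{-\gamma Ld}$. We conclude
that
$$
\frac{2^{-d}}L\det\mathcal A'\le\operatorname{vol}\mathcal A(\Omega)
\le2^Se^{CL^2}C^de^{-\gamma Ld}.
$$
By \eqref{eq:range} we have $d=(1+o(1))\gamma L\Lambda/\pi^2$. Taking logarithms
and using \eqref{eq:jac}, $\log(CHL)=o(L)$, and $\Lambda\to\infty$, we obtain
$$
S\log2\ge\gamma Ld\Big(1-\frac1{2\lambda^2}-o(1)\Big)-CL^2
=\frac{\gamma^2L^2\Lambda}{\pi^2}\Big(1-\frac1{2\lambda^2}-o(1)\Big).
$$
Since $\lambda\to1$ as $\eta\to0$, the proof of Theorem \ref{thm1} is complete.

Finally, suppose that $A\ge2L^2M$, and that a far field summary has $S$ bits.
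Apply the reduction at the end of \S\ref{upper} with $q=1$ and
$n=\lceil L^2\rceil M\le A$. By \eqref{eq:buffer},
$S(n,\varepsilon,1)\le S+\mathcal O(L^2)$. The lower bound of Theorem \ref{thm2}
now follows from \eqref{eq:main}. \qed

\subsection{Proof of Corollary \ref{cor1}}\label{proofcor}
By Theorem \ref{thm1}, there is $B\ge2$ such that $S(n,\varepsilon,1)$ is within
a factor of two of $\frac{L^2}{2\pi^2}\log_2(n/L^2)$ whenever $L\ge B$ and
$n\ge BL^2$. Take $\varepsilon_0:=e^{-B}$ and $n_0:=B^3$. It remains to treat the
case $n<BL^2$, in which $L^2\log(1+n/L^2)=\Theta(n)$. Storing the input takes
$n$ bits. In the other direction, put $L_1:=\sqrt{n/B}$, so that $B\le L_1<L$. A
sweep with accuracy $\varepsilon$ also has accuracy $e^{-L_1}$, and so it needs
at least
$$
\frac{L_1^2}{4\pi^2}\log_2B=\frac{n\log_2B}{4\pi^2B}
$$
bits. The last assertion of the corollary holds because $\log(1+x)/x\to0$
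exactly when $x\to\infty$. \qed

\section{Implementation details and limitations}
The results above are asymptotic, and we report no numerical experiments. For
fixed $R$ and $\theta$, each piece in Algorithm \ref{alg} holds $\mathcal O(L)$
coefficients. The inner products in Step 3 are taken to be exact, and we have
not counted the time or the temporary storage needed to form them. In
particular, we do not claim that the algorithm is as fast as that of
\cite{GMR}. Our model supplies the index of the current site for free; storing
it would add $\log_2n$ bits, which does not affect \eqref{eq:main}. The state
does not depend on $\beta$, which enters only in \eqref{eq:answer} and in how
large $L$ must be.

We have not determined the leading constant when $\varepsilon$ is fixed, or when
$nq/L^2$ stays bounded. Nor do we know whether the factor $\gamma^2$ in Theorem
\ref{thm1}(iii) is the best possible.

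\end{document}
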